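# Global Floors for Noncentral LoRA Balancing: An Exact Spectral Formula and a Polylogarithmic Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Balancing the factors of a LoRA posterior lowers its KL divergence from the prior and changes no prediction. The best balancing is known in closed form for an origin-centered prior. For an independently trained prior center, existing methods give no global guarantee, and we show that a local optimum can be worse than the global one by an arbitrary factor. We then determine how far balancing can go, up to a polylogarithmic factor. First, we give an exact singular-value formula for the spectral distance from a factor pair to the factorizations of a given matrix. Second, we derive a semidefinite lower bound on the squared Frobenius distance at rank $r$, tight within $\min\{r+1,O(\log^5(2r))\}$. Third, we transfer this bound to the full KL, including covariance and entropy. For every posterior on a square layer and every prior center, we compute a floor that no balancing can cross, together with a balancing whose KL is within $O(\log^5(2r))$ of that floor. The factor is independent of width, conditioning, and distance from the prior. Rectangular layers incur their aspect ratio as an additional factor.

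## 1 Introduction

A failed PAC-Bayes certificate can be repaired by better accounting only if enough of its KL is removable. For a low-rank adapter $BA$ (Hu et al., 2021), every map $(B,A)\mapsto(BR,R^{-1}A)$ preserves the predictor and may lower the KL. A numerical search over $R$ exhibits a reduction but cannot exclude a much larger one. We ask which displacements from the prior center are attainable, how small the KL can become, and whether a nearly optimal $R$ can be found.

Mondal and Shihab (2026) minimize the KL over $GL(r)$ when the Gaussian prior is centered at the origin. For a nonzero center they eliminate the orthogonal part of $R$ and optimize the rest numerically, and they list the absence of a global guarantee as a limitation. Their certificate floor replaces the KL by zero. The deterministic core of the problem, finding the factorization nearest to a given pair, is likewise handled by a local iteration in Elser (2016).

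Our analysis turns the product constraint into a one-parameter family of eigenvalue conditions. It gives three results:

- **An exact feasibility test.** One singular value, maximized over one scalar, decides whether a product has a factorization within prescribed matrix budgets of the prior center (Section 3).
- **A nearly tight convex floor.** Relaxing the test gives a semidefinite lower bound on the displacement, which we round with polylogarithmic loss (Section 3.1).
- **A global guarantee for the KL.** Two explicit orthogonal matrices reduce the noncentral objective of any posterior to the deterministic problem (Section 4).

## 2 The balanced posterior and its KL

Let $B\in\mathbb R^{m\times r}$ and $A\in\mathbb R^{r\times n}$, and fix the prior $P_0=\mathcal N((B_0,A_0),p^2I)$. The posterior $Q$ is any law with $\mathrm{KL}(Q\|P_0)<\infty$, and its factor means are $M_B,M_A$. Write $Q_R$ for the law of $(BR,R^{-1}A)$. We study

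$$K_*=\inf_{R\in GL(r)}\mathrm{KL}(Q_R\|P_0).$$

Throughout, $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_2$ is the spectral norm, $\sigma_k$ is the $k$th largest singular value, and

$$L=1+\lceil\log_2(2r)\rceil,\qquad \omega=\min(m,n),\qquad \kappa=\max(m,n)/\omega.$$

Proposition 7 of Mondal and Shihab (2026) evaluates the *reduced objective* $\Gamma\mapsto\min_{O^\top O=I}\mathrm{KL}(Q_{\Gamma^{1/2}O}\|P_0)$ for $\Gamma\succ0$. Local optimality for this objective does not control $K_*$.

**Proposition 1 (Arbitrarily poor local optima).** For every $c>1$ there is an instance with $m=n=r=2$ and an isotropic Gaussian posterior in which $\Gamma=I$ is a strict local minimum of the reduced objective, with value greater than $cK_*$.

Appendix A gives the matrices.

## 3 Which displacements are feasible?

Fix $W\in\mathbb R^{m\times n}$ of rank at most $r$, and set

$$\mathcal M_t=\begin{pmatrix}\sqrt t\,W&B_0\\A_0&I_r/\sqrt t\end{pmatrix},\qquad t>0.$$

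A *budget* is a block-diagonal matrix $T=T_A\oplus T_B\succeq0$, with blocks of orders $n$ and $r$.

**Theorem 2 (Exact feasibility).** Let $T\succ0$ be a budget. There is a factorization $BA=W$ with

$$(A-A_0)^\top(A-A_0)\preceq T_A,\qquad (B-B_0)^\top(B-B_0)\preceq T_B$$

if and only if $\sigma_{r+1}(\mathcal M_tT^{-1/2})\le1$ for all $t>0$. In particular,

$$\min_{BA=W}\max\{\|B-B_0\|_2,\|A-A_0\|_2\}=\sup_{t>0}\sigma_{r+1}(\mathcal M_t).$$

Necessity is a rank count. Sufficiency requires combining the subspaces supplied by different values of $t$ into one factorization (Appendix B).

**Corollary 3 (Explicit KL floor).** Take $W=M_BM_A$. Let $K_{\rm cov}$ be the value of $K_*$ after both $Q$ and $P_0$ are translated to have mean zero. Then

$$K_*\ge K_{\rm cov}+\frac1{2p^2}\sum_{k\ge1}\ \sup_{t>0}\sigma_{r+k}(\mathcal M_t)^2.$$

For Gaussian $Q$, Theorem 6 of Mondal and Shihab (2026) gives $K_{\rm cov}$ in closed form. Restricting $t$ to a finite set keeps the bound valid.

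### 3.1 A convex floor for the Frobenius displacement

The KL charges squared Frobenius distance, so we need

$$D_*=\min_{BA=W}\ \|B-B_0\|^2+\|A-A_0\|^2.$$

In this subsection all factors are $r\times r$ and $W$ is invertible; Section 4 reduces to this case. The square of the spectral formula can underestimate $D_*$ by a factor $2r$, as it does when $W=I$ and $A_0=B_0=0$. We therefore optimize the budget. For $\mathcal I\subseteq(0,\infty)$, let $\Phi(\mathcal I)$ be the value of

$$\min\ \operatorname{tr}T\quad\text{subject to}\quad \mathcal M_t^\top\Pi_t\mathcal M_t\preceq T,\quad 0\preceq\Pi_t\preceq I,\quad \operatorname{tr}\Pi_t=r\qquad(t\in\mathcal I),\tag{1}$$

over budgets $T$ and symmetric matrices $\Pi_t$.

A finite grid suffices. Put

$$\Lambda=10^4L^5\big(\|W-B_0\|^2+\|I-A_0\|^2\big)+\|A_0\|^2+\|B_0\|^2.$$

Let $\mathcal I_0$ be a set of consecutive powers of two, with smallest element $t_-\le1/(4\Lambda)$ and largest element $t_+\ge4\Lambda\|W^{-1}\|_2^2$. It needs only $O(\log(2+\Lambda\|W^{-1}\|_2))$ points.

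**Theorem 4 (Tightness of the convex floor).** For every $\mathcal I$ we have $\Phi(\mathcal I)\le D_*$. Conversely,

$$D_*\le(r+1)\,\Phi((0,\infty)),\qquad D_*\le6\cdot10^4L^5\,\Phi(\mathcal I_0).$$

A factorization satisfying the last bound can be computed by solving (1) within a factor two and performing polynomially many matrix operations in $r$ and $|\mathcal I_0|$.

We count exact real eigendecompositions as matrix operations. Program (1) lets many small eigenvalues stand in for one large eigenvalue. The proof concentrates this fractional mass in a few directions, chosen so that the same directions serve many values of $t$ (Appendix C).

## 4 Bounding the KL for every posterior and prior center

The KL is an expected squared displacement, divided by $2p^2$, minus entropy and normalization terms. These terms can nearly cancel it. A multiplicative approximation of the expected displacement therefore does not approximate the KL, and we first rewrite the KL as a sum of nonnegative terms.

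Let $G_B=\mathbb E(B-M_B)^\top(B-M_B)$ and $G_A=\mathbb E(A-M_A)(A-M_A)^\top$. Both are positive definite because $Q$ has a density. Replace $Q$ by $Q_{\Gamma^{1/2}}$, where $\Gamma\succ0$ solves $\Gamma G_B\Gamma/m=G_A/n$. This leaves $K_*$ unchanged and gives $G_B/m=G_A/n=p^2G$ for some $G\succ0$. In this normalization, set

$$(x,x_0,y,y_0)=\frac{(M_A^\top,A_0^\top,M_B,B_0)}{p\sqrt\omega},\qquad \phi(G)=\operatorname{tr}G-r-\log\det G\ge0.$$

With $X=R^{-\top}$ and $Y=R$, define

$$F(R)=2\phi(G)+\|xX-x_0\|^2+\|yY-y_0\|^2+\|G^{1/2}(X-Y)\|^2.$$

Let $\bar Q$ be the Gaussian with the mean of $Q$ in which the rows of $B$ and the columns of $A$ are independent, each with covariance $p^2G$. Put $\nu=\mathrm{KL}(Q\|\bar Q)$. Appendix D.1 shows that

$$\nu+\tfrac\omega2F(R)\le\mathrm{KL}(Q_R\|P_0)\le\nu+\tfrac{\kappa\omega}2F(R).\tag{2}$$

The last term of $F$ couples the two factors. We separate them with an *anchor* $O$:

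$$F_O(X,Y)=\|xX-x_0\|^2+\|yY-y_0\|^2+\|G^{1/2}(X-O)\|^2+\|G^{1/2}(Y-O)\|^2.$$

Let $\Psi(O)$ be its unconstrained minimum over $X,Y$, and write $a=x^\top x$ and $b=y^\top y$. Completing squares shows that the minimum under $YX^\top=I$ equals $\Psi(O)+D_*$, where $D_*$ is taken for the $r\times r$ data

$$\begin{gathered}W'=(b+G)^{1/2}(a+G)^{1/2},\qquad B_0'=(b+G)^{-1/2}(y^\top y_0+GO),\\ A_0'=(x^\top x_0+GO)^\top(a+G)^{-1/2}.\end{gathered}\tag{3}$$

The corresponding factors are $(b+G)^{1/2}Y$ and $X^\top(a+G)^{1/2}$.

On orthogonal matrices, $\Psi(O)$ is a constant minus

$$2\operatorname{tr}\Big(O^\top G\big[(a+G)^{-1}x^\top x_0+(b+G)^{-1}y^\top y_0\big]\Big).$$

One singular value decomposition therefore gives its minimizers $O_+$ and $O_-$ among orthogonal matrices of determinant $+1$ and $-1$ (Umeyama, 1991).

**Proposition 5 (Two anchors suffice).** With $C_0=4\cdot10^5$,

$$\min_\pm\ \min_{YX^\top=I}F_{O_\pm}(X,Y)\le C_0\inf_RF(R).$$

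Neither anchor need be close to an optimal $R$. The proof rotates a given solution toward an anchor while fixing exactly the directions that are expensive to move (Appendix D.2).

**Theorem 6 (Global floor for noncentral balancing).** Let $\Phi_\pm$ be the value $\Phi(\mathcal I_0)$ for the data (3) with $O=O_\pm$. Define

$$\mu=\min_\pm\{\Psi(O_\pm)+\Phi_\pm\},\qquad \underline K=\nu+\frac\omega2\max\{2\phi(G),\ \mu/C_0\}.$$

For every posterior $Q$ and every prior center, two applications of Theorem 4 produce $\widehat R\in GL(r)$ with

$$\underline K\le K_*\le\mathrm{KL}(Q_{\widehat R}\|P_0)\le C\kappa L^5\,\underline K,$$

where $C$ is an absolute constant.

Appendix D.3 completes the proof. Computing $\widehat R$ uses only the first two moments of $Q$. The query and value adapters considered by Mondal and Shihab (2026) have $\kappa=1$.

### 4.1 Using the floor with a measured risk bound

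Fix an empirical-risk upper bound $U$ and a target $\tau\ge U$. The certificate of Mondal and Shihab (2026) meets the target exactly when the KL is at most a computable allowance $J_\tau(U)$, and balancing does not change $U$. If $\underline K$ or the floor of Corollary 3 exceeds this allowance, no balancing passes. If some balancing passes with a factor $C\kappa L^5$ to spare, then $\widehat R$ passes.

Under a product prior on several adapters, the joint KL is the sum of the marginal KLs plus a nonnegative term that balancing leaves unchanged. The bounds therefore add over adapters.

## 5 Related work

Rouchouse et al. (2025) minimize PAC-Bayes KL over neuron rescalings and prove global convergence for centered Gaussian priors. Mondal and Shihab (2026) treat $GL(r)$ and introduce the noncentral objective studied here. Elser (2016) poses the projection onto $BA=W$ and approximates it by iterating quasiprojections and tangent-space projections. Ma et al. (2021) give local existence and stationarity results for invertible alignment. Recent LoRA methods align factors orthogonally (Zheng et al., 2026) or balance them without a reference center (Castin et al., 2026). The related unbalanced Procrustes problem is NP-hard (Shu, 2026). We know of no published approximation guarantee for $D_*$ or $K_*$ at arbitrary centers.

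Several ingredients are classical. Scaled singular-value formulas appear in structured robustness analysis (Doyle, 1982) and for real perturbation values (Bernhardsson et al., 1998). Lemma 7 is a real, one-sided counterpart of the convexity of higher-rank numerical ranges (Woerdeman, 2008; Li and Sze, 2008), and we claim no novelty for it. The rounding uses parallel sums (Anderson and Duffin, 1969) and the dyadic splitting of the Rademacher–Menshov inequality. It treats large fractional values separately from the residual demand, as in knapsack-cover rounding (Carr et al., 2000).

## 6 Limitations

We do not obtain a rank-independent factor, and we do not show that the exponent five is necessary. The constants are unoptimized: the proof gives $C=5\cdot10^{10}$. Theorem 6 is therefore a statement about scaling. At practical ranks, the usable bounds are Corollary 3 and the factor $r+1$ in Theorem 4. We do not analyze finite precision or report experiments. The floors cover fixed maps in $GL(r)$, not transformations that vary between posterior draws.

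## 7 Discussion and Conclusion

A nonzero prior center creates local optima of arbitrarily poor quality, yet the global optimum can still be located. In spectral norm, the best displacement has an exact formula. In KL, two semidefinite programs determine the optimum for a square layer up to a polylogarithmic factor in the rank, and they supply a balancing that achieves this accuracy. No further search over $GL(r)$ can improve that balancing by more than the same factor.

## References

- W. N. Anderson and R. J. Duffin. Series and parallel addition of matrices. *J. Math. Anal. Appl.* 26, 1969.
- B. Bernhardsson, A. Rantzer, and L. Qiu. Real perturbation values and real quadratic forms in a complex vector space. *Linear Algebra Appl.* 270, 1998.
- R. Carr, L. Fleischer, V. Leung, and C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. *SODA*, 2000.
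- V. Castin, K. Nadjahi, P. Ablin, and G. Peyré. Balanced LoRA: Removing parameter invariance to accelerate convergence. arXiv:2605.31484, 2026.
- J. Doyle. Analysis of feedback systems with structured uncertainties. *IEE Proc. D* 129, 1982.
- V. Elser. Matrix product constraints by projection methods. arXiv:1601.01003, 2016.
- E. Hu et al. LoRA: Low-rank adaptation of large language models. arXiv:2106.09685, 2021.
- C.-K. Li and N.-S. Sze. Canonical forms, higher rank numerical ranges, totally isotropic subspaces, and matrix equations. *Proc. Amer. Math. Soc.* 136, 2008.
- C. Ma, Y. Li, and Y. Chi. Beyond Procrustes: Balancing-free gradient descent for asymmetric low-rank matrix sensing. arXiv:2101.05113, 2021.
- J. J. Mondal and I. F. Shihab. Certification frontiers for Gaussian LoRA: Independent priors, posterior risk, and prediction-preserving balancing. arXiv:2609.32271, 2026.
- D. Rouchouse, A. Gonon, R. Gribonval, and B. Guedj. Non-vacuous generalization bounds: Can rescaling invariances help? arXiv:2509.26149, 2025.
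- K. Shu. The unbalanced Procrustes problem is NP-hard. arXiv:2612.01913, 2026.
- S. Umeyama. Least-squares estimation of transformation parameters between two point patterns. *IEEE Trans. Pattern Anal. Mach. Intell.* 13, 1991.
- H. Woerdeman. The higher rank numerical range is convex. *Linear Multilinear Algebra* 56, 2008.
- Z. Zheng, B. Zhang, L. Wu, and J. Li. Exploiting symmetry in low-rank decomposition for LoRA fusion. arXiv:2612.05001, 2026.

## Appendix A. Proof of Proposition 1

Take $\beta\ge2$ and $Q=\mathcal N((M_B,M_A),p^2I)$, where

$$M_B=\begin{pmatrix}1&0\\0&\beta^{-3}\end{pmatrix},\quad M_A=\begin{pmatrix}\beta^{-1}&0\\0&1\end{pmatrix},\quad B_0=\begin{pmatrix}1&0\\\beta&\beta^{-3}\end{pmatrix},\quad A_0=\begin{pmatrix}\beta^{-1}&0\\\beta^{-1}&1\end{pmatrix}.$$

With $D(R)=\|M_BR-B_0\|^2+\|R^{-1}M_A-A_0\|^2$, the Gaussian KL formula gives

$$\mathrm{KL}(Q_R\|P_0)=\frac{D(R)}{2p^2}+\|R-R^{-\top}\|^2.$$

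Expanding at the identity, the linear terms cancel and

$$D(I+E)-D(I)=\|M_BE\|^2+\|EM_A\|^2-2\beta^{-2}E_{21}(E_{11}+E_{22})+O(\|E\|^3).$$

The first two terms sum to at least $E_{11}^2+E_{22}^2+2E_{12}^2+\beta^{-2}E_{21}^2$. Since $2\beta^{-4}<\beta^{-2}$, the quadratic part is positive definite. Thus $R=I$ is a strict local minimum of the KL.

At $\Gamma=I$, the optimal orthogonal factor is the polar factor of

$$M_B^\top B_0+M_AA_0^\top=\begin{pmatrix}1+\beta^{-2}&\beta^{-2}\\\beta^{-2}&1+\beta^{-6}\end{pmatrix}\succ0.$$

It equals $I$ and depends continuously on $\Gamma$ nearby. Hence $\Gamma=I$ is a strict local minimum of the reduced objective, and $D(I)>\beta^2$.

On the other hand,

$$M_BM_A=\begin{pmatrix}1&0\\\beta&1\end{pmatrix}\begin{pmatrix}\beta^{-1}&0\\-1&\beta^{-3}\end{pmatrix},$$

and this factorization has squared displacement below $5$. For small enough $p$, the ratio of the two KLs exceeds $\beta^2/5$. ∎

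## Appendix B. Feasibility proofs

Write $H[z]=z^\top Hz$.

**Lemma 7 (Common nonnegative subspace).** Let $H_1,H_2$ be real symmetric matrices. If $H_1+tH_2$ has at least $k$ nonnegative eigenvalues for every $t>0$, then both forms are nonnegative on a common $k$-dimensional subspace.

*Proof.* By compactness of the Grassmannian, we may add arbitrarily small generic positive definite matrices to $H_1$ and $H_2$. Then both are invertible, $H_2^{-1}H_1$ has distinct eigenvalues, and each $H_1+tH_2$ has at least $k$ positive eigenvalues. Eigenvectors of $H_2^{-1}H_1$ with distinct eigenvalues are orthogonal for both bilinear forms. The space therefore splits into lines and planes that are mutually orthogonal for both forms.

A plane comes from an eigenvector $z$ with nonreal eigenvalue $\lambda$. Put $c=z^\top H_2z$, which is nonzero because $H_2$ is invertible. At the vector $\operatorname{Re}(\zeta z)$, $\zeta\in\mathbb C$, the two forms equal $\frac12\operatorname{Re}(\lambda c\zeta^2)$ and $\frac12\operatorname{Re}(c\zeta^2)$. Some $\zeta$ makes both positive, and each $H_1+tH_2$ has exactly one positive eigenvalue on the plane. Keep one such vector from each plane, and keep every line on which both forms are positive.

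Suppose $k'>0$ further vectors are needed. Scale generators of the lines with mixed signs so that their pairs of values are $(\mu_i,-1)$ and $(-\nu_j,1)$, where $\mu_1>\mu_2>\dots>0$ and $0<\nu_1<\nu_2<\cdots$. Counting positive eigenvalues gives

$$\#\{i:\mu_i>t\}+\#\{j:\nu_j<t\}\ge k'\qquad(t>0).$$

Letting $t\to\infty$ shows that there are at least $k'$ values $\nu_j$. Taking $t=\nu_j$ for $j\le k'$ gives $\mu_{k'+1-j}>\nu_j$. The sum of the two corresponding generators has values $(\mu_{k'+1-j}-\nu_j,0)$. These $k'$ sums and the vectors already kept are independent and mutually orthogonal for both forms, so they span the required subspace. ∎

### B.1 Proof of Theorem 2 and Corollary 3

If $BA=W$, then

$$\mathcal M_t+\mathcal D=\begin{pmatrix}\sqrt t\,B\\I\end{pmatrix}\begin{pmatrix}A&I/\sqrt t\end{pmatrix},\qquad\text{where }\mathcal D=\begin{pmatrix}0&B-B_0\\A-A_0&0\end{pmatrix}.\tag{4}$$

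This matrix has rank $r$. The budget conditions say $\mathcal D^\top\mathcal D\preceq T$, which proves necessity.

Equation (4) also gives $\sigma_{r+k}(\mathcal M_t)\le\sigma_k(\mathcal D)$ for all $t$ and $k$. Apply this to $(M_BR,R^{-1}M_A)$. The KL equals $\|\mathcal D\|^2/(2p^2)$ plus the KL between the centered laws, so Corollary 3 follows.

For sufficiency, define forms on pairs $(v,h)\in\mathbb R^n\oplus\mathbb R^r$ by

$$E_A[v,h]=|h-A_0v|^2,\qquad E_B[v,h]=|Wv-B_0h|^2.$$

Regard $T_A$ and $T_B$ as forms on the same space, acting on $v$ and $h$ respectively. Put

$$E(t)=E_A+tE_B,\qquad T(t)=T_A+tT_B.$$

Say that $T$ *covers* $t$ if $E(t)\le T(t)$ on some $n$-dimensional subspace. Evaluating $\mathcal M_t$ at $(v,-\sqrt t\,h)$ shows that this is equivalent to $\sigma_{r+1}(\mathcal M_tT^{-1/2})\le1$.

If $T$ covers every $t$, Lemma 7 gives an $n$-dimensional subspace on which $E_A\le T_A$ and $E_B\le T_B$. There, $v=0$ forces $h=0$. The subspace is therefore the graph $h=Av$ of a matrix $A$, which meets its budget. The second inequality reads $|(W-B_0A)v|\le|T_B^{1/2}Av|$ for all $v$. Hence $W-B_0A=VT_B^{1/2}A$ for some $V$ with $\|V\|_2\le1$, and $B=B_0+VT_B^{1/2}$ completes the factorization.

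Taking $T$ to be a multiple of $I$ gives the spectral formula. ∎

## Appendix C. Proof of Theorem 4

### C.1 The lower bound and the factor $r+1$

Given $BA=W$, let $\Pi_t$ project onto the orthogonal complement of the range of (4). Then

$$\mathcal M_t^\top\Pi_t\mathcal M_t=\mathcal D^\top\Pi_t\mathcal D\preceq\mathcal D^\top\mathcal D,$$

so $\Phi(\mathcal I)\le D_*$.

If $\Phi(\mathcal I_0)=0$, then some $\mathcal M_t$ has rank at most $r$. This forces $W=B_0A_0$ and $D_*=0$, and we exclude this case from now on.

Let $T\succ0$ satisfy the constraint of (1) at $t$. Let $\lambda_1\ge\dots\ge\lambda_{2r}$, with values in $(0,\infty]$, be the inverse squares of the singular values of $\mathcal M_tT^{-1/2}$. Equivalently, they are the eigenvalues of $T(t)$ relative to $E(t)$. The corresponding left singular vectors satisfy $\Pi_t[u_i]\le\min(1,\lambda_i)$, so

$$\sum_{i=1}^{2r}\min(1,\lambda_i)\ge r.\tag{5}$$

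In particular $r\le r-1+(r+1)\lambda_r$, so $(r+1)T$ covers $t$. If this holds for every $t$, Theorem 2 gives $D_*\le(r+1)\operatorname{tr}T$. Adding a vanishing multiple of $I$ to any feasible budget proves the first upper bound.

### C.2 Rounding a fractional budget

**Lemma 8 (Rounding).** Suppose that a budget $T\succ0$ satisfies (5) for every $t$ in a finite set $\mathcal I$. One can construct a budget $T'\succ0$ that covers every $t\in\mathcal I$ and has $\operatorname{tr}T'\le5000L^5\operatorname{tr}T$.

*Proof.* Set $\eta=1/(72L^2)$ and $\theta=1/(9L)$. A *level* is a number $\epsilon=2^{-l}\eta>1/(4r)$ with $l\ge0$ an integer. There are at most $L$ levels. We start from $T'=150L^2T$ and make additions for each level.

**Step 1: a decomposition valid for all $t$.** Fix a level and put

$$H_A=T_A+\epsilon E_A,\qquad H_B=T_B+\epsilon E_B,\qquad H(t)=H_A+tH_B.$$

Both $H_A$ and $H_B$ are positive definite, the latter because $W$ is invertible. Simultaneous diagonalization gives a basis $w_1,\dots,w_{2r}$ and numbers $0<t_1\le\dots\le t_{2r}$ with

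$$H_A=\sum_i w_iw_i^\top,\qquad H_B=\sum_i w_iw_i^\top/t_i.$$

Define $a_i=T_AH_A^{-1}w_i$, which lies in the $v$ block, and $b_i=T_BH_B^{-1}w_i$, which lies in the $h$ block.

The matrix $H_A^{-1/2}T_AH_A^{-1/2}$ and its complement to $I_{2r}$ both have rank $r$, so it is a projection. Thus $T_AH_A^{-1}T_A=T_A$, and likewise for $B$. It follows that

$$\sum_ia_ia_i^\top=T_A,\qquad\sum_ib_ib_i^\top/t_i=T_B.\tag{6}$$

Put $s_i=t/t_i$. Then $T(t)=\sum_i(a_i+s_ib_i)w_i^\top$ and $w_i^\top H(t)^{-1}w_j=\delta_{ij}/(1+s_i)$. Together with (6), these identities give

$$\Sigma(t):=T(t)-T(t)H(t)^{-1}T(t)=\sum_i\frac{s_i}{1+s_i}(a_i-b_i)(a_i-b_i)^\top.$$

Let $c_i(t)=\min(1,t/t_i)^{1/2}$. For a set $J$ of indices, let $Z_J(t)$ have columns $c_i(t)(a_i-b_i)$, $i\in J$. For every partition of the indices into sets $J$,

$$\Sigma(t)\preceq\sum_JZ_J(t)Z_J(t)^\top\preceq2\Sigma(t).\tag{7}$$

**Step 2: dyadic blocks.** Intersect the dyadic intervals of $\{1,\dots,2^{L-1}\}$ with $\{1,\dots,2r\}$. Use each nonempty block $J$ in two ways.

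- As a *lower block*, it has $t_J=\max_{i\in J}t_i$ and is available for $t\ge t_J$.
- As an *upper block*, it has $t_J=\min_{i\in J}t_i$ and is available for $t\le t_J$.

For every $t$, the indices split into at most $2L$ available blocks.

On the range where a block is available, the Gram matrix

$$\mathcal G_J(t)=Z_J(t)^\top H(t)^{-1}Z_J(t)$$

is nonincreasing in the semidefinite order as $t$ moves away from $t_J$. For a lower block, $Z_J$ is constant and $H(t)$ increases. For an upper block, $Z_J(t)/\sqrt t$ is constant and $H(t)/t$ increases as $t$ decreases.

For $\xi\in\mathbb R^J$, define

$$\alpha_\xi=\sum_{i\in J}\xi_ic_i(t_J)a_i,\qquad\beta_\xi=t_J^{-1/2}\sum_{i\in J}\xi_ic_i(t_J)b_i,$$

and call $|\alpha_\xi|^2+|\beta_\xi|^2$ the *cost* of $\xi$. At an available $t$, the vector $Z_J(t)\xi$ equals $\alpha_\xi-\sqrt{t_J}\,\beta_\xi$ for a lower block and $\sqrt{t/t_J}\,\alpha_\xi-\sqrt t\,\beta_\xi$ for an upper block. In both cases,

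$$Z_J(t)\xi\xi^\top Z_J(t)^\top\preceq2\big(\alpha_\xi\alpha_\xi^\top+t\beta_\xi\beta_\xi^\top\big).\tag{8}$$

Any orthonormal family in $\mathbb R^J$ has total cost at most $\sum_{i\in J}(|a_i|^2+|b_i|^2/t_i)$.

**Step 3: additions to the budget.** Put $\rho=32L^2\epsilon<1$. For each lower or upper block and each $k=0,1,\dots$, proceed as follows.

1. Find the available $t\in\mathcal I$ farthest from $t_J$ at which $\mathcal G_J(t)$ has at least $2^{k+1}$ eigenvalues $\ge\theta$. Stop if there is none.
2. In the span of the corresponding eigenvectors, choose $2^k$ orthonormal vectors orthogonal to the $2^k-1$ vectors chosen earlier for this block.
3. *Select* the $\lfloor\rho2^k\rfloor$ cheapest of them. For each selected $\xi$, add $\frac8{\theta\epsilon}\alpha_\xi\alpha_\xi^\top$ to $T_A'$ and $\frac8{\theta\epsilon}\beta_\xi\beta_\xi^\top$ to $T_B'$.

The selected vectors of a block carry at most a fraction $\rho$ of the cost of an orthonormal family. Each index lies in at most $L$ lower and $L$ upper blocks. By (6), one level adds trace at most

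$$2L\cdot\frac{8\rho}{\theta\epsilon}\operatorname{tr}T=4608L^4\operatorname{tr}T.$$

Summing over levels and including $150L^2T$ gives the trace bound.

**Step 4: finding enough selected vectors.** Fix $t\in\mathcal I$. If $\lambda_r>\eta$, then $150L^2T$ already covers $t$. Otherwise set

$$d=r-\#\{i:\lambda_i>1/4\}\ge1.$$

By (5), the eigenvalues at most $1/4$ sum to at least $d$. Fewer than $d$ of them exceed $\eta$, and these contribute at most $d/4$. Those at most $1/(4r)$ contribute at most $1/2\le d/2$. The rest sum to at least $d/4$. So for some level $\epsilon$, the number $q$ of eigenvalues in $(\epsilon/2,\epsilon]$ satisfies $q\ge d/(4L\epsilon)$.

For this level, use coordinates in which

$$H(t)=I,\qquad T(t)=\operatorname{diag}\frac{\lambda_i}{\lambda_i+\epsilon},\qquad \epsilon E(t)=\operatorname{diag}\frac{\epsilon}{\lambda_i+\epsilon},$$

with limiting values when $\lambda_i=\infty$. Then $\Sigma(t)=\operatorname{diag}\big(\epsilon\lambda_i/(\lambda_i+\epsilon)^2\big)\preceq\epsilon E(t)$, and $\Sigma(t)$ is at least $2/9$ on the unit vectors of a $q$-dimensional subspace.

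Split the indices into at most $2L$ available blocks. Let $q_J$ count the eigenvalues $\ge\theta$ of $Z_J(t)Z_J(t)^\top$, which has the same nonzero eigenvalues as $\mathcal G_J(t)$. If $\sum_Jq_J<q$, some unit vector of that subspace is orthogonal to all the counted eigenvectors. Then (7) gives $2/9<2L\theta=2/9$, a contradiction. Hence some block has

$$q_J\ge\frac q{2L}\ge\frac d{8L^2\epsilon}\ge9.$$

Choose $k$ with $2^{k+1}\le q_J<2^{k+2}$. Then $\rho2^k>d$, so Step 3 selected at least $d$ vectors for this block and this $k$. It did so at a parameter at least as far from $t_J$ as $t$. Let $Z$ have columns $Z_J(t)\xi$ for $d$ of these vectors. Monotonicity of $\mathcal G_J$ and (7) give

$$Z^\top Z\succeq\theta I_d,\qquad ZZ^\top\preceq2\epsilon E(t).\tag{9}$$

**Step 5: covering $t$.** Let $\mathcal B$ be the coordinate subspace where $\lambda_i>1/4$; it has dimension $r-d$. For $y\in\mathcal B$, (9) gives

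$$|Z^\top y|^2\le2\epsilon E(t)[y]\le8\epsilon|y|^2\le\tfrac\theta2|y|^2.$$

Let $Z'$ be obtained by projecting the columns of $Z$ onto $\mathcal B^\perp$. Then $Z'^\top Z'\succeq\frac\theta2I_d$, so $\mathcal B\oplus\operatorname{ran}Z'$ has dimension $r$.

For $y\in\mathcal B$ and $z\in\operatorname{ran}Z'$,

$$\epsilon E(t)[z]\le|z|^2\le\tfrac2\theta|Z^\top z|^2\le\tfrac4\theta|Z^\top(y+z)|^2+\tfrac{8\epsilon}\theta E(t)[y].$$

Also $E(t)[y]\le4T(t)[y]\le4T(t)[y+z]$. Since $y$ and $z$ are orthogonal for $E(t)$,

$$E(t)[y+z]\le4\big(1+\tfrac8\theta\big)T(t)[y+z]+\tfrac4{\theta\epsilon}|Z^\top(y+z)|^2.$$

Because $L\ge2$, we have $4(1+8/\theta)\le150L^2$. By (8), the right side is at most $T'(t)[y+z]$. ∎

### C.3 From the grid to a factorization

Take a feasible $T\succ0$ for (1) on $\mathcal I_0$ with $\operatorname{tr}T\le2\Phi(\mathcal I_0)$, and apply Lemma 8. Since $(W,I)$ is a factorization of $W$, we have $\operatorname{tr}T'\le10^4L^5D_*\le\Lambda$.

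If $s$ is a grid point and $s\le t\le2s$, then $E(t)\le2E(s)\le2T'(t)$ on the subspace covering $s$.

For $t<t_-$, use the subspace covering $t_-$. Writing $h=A_0v+(h-A_0v)$ gives

$$t_-T_B'[h]\le2t_-T_B'[A_0v]+\tfrac12E(t_-)[v,h].$$

Hence, on that subspace,

$$E(t)\le E(t_-)\le2T_A'[v]+4t_-T_B'[A_0v].$$

For $t>t_+$, use the subspace covering $t_+$ and write $v=W^{-1}B_0h+W^{-1}(Wv-B_0h)$. The same argument gives

$$E(t)/t\le E(t_+)/t_+\le2T_B'[h]+(4/t_+)\,T_A'[W^{-1}B_0h].$$

By the choice of $t_\pm$, the last terms of these two displays have traces at most $\operatorname{tr}T_B'$ and $\operatorname{tr}T_A'$. Adding them to $2T'$ gives a budget $T''$ that covers every $t>0$, with $\operatorname{tr}T''\le3\operatorname{tr}T'$.

To avoid the limit in Lemma 7, perturb $T_A''-E_A$ by a generic positive definite matrix bounded by $(T_A''+E_A)/3$, and do the same for $B$. One eigendecomposition then gives an $r$-dimensional subspace on which $E_A\le2T_A''$ and $E_B\le2T_B''$. Appendix B.1 converts it into a factorization with squared displacement at most

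$$2\operatorname{tr}T''\le6\cdot10^4L^5\,\Phi(\mathcal I_0).\qquad∎$$

## Appendix D. Proofs for the full KL

### D.1 Proof of (2)

The quadratic function $\log(d\bar Q_R/dP_0)$ has the same expectation under $Q_R$ and $\bar Q_R$. Also $\mathrm{KL}(Q_R\|\bar Q_R)=\nu$. The Gaussian KL formula therefore gives

$$\mathrm{KL}(Q_R\|P_0)=\nu+\tfrac\omega2\big(\|xX-x_0\|^2+\|yY-y_0\|^2\big)+\tfrac n2\phi(X^\top GX)+\tfrac m2\phi(Y^\top GY).$$

Since $YX^\top=I$,

$$\phi(X^\top GX)+\phi(Y^\top GY)=2\phi(G)+\|G^{1/2}(X-Y)\|^2.$$

Both terms on the left are nonnegative and $\omega\le m,n\le\kappa\omega$, so (2) follows.

### D.2 Proof of Proposition 5

Fix any $R$ and put $f=F(R)$. Write $X_*=R^{-\top}=SO_*$ and $Y_*=R=S^{-1}O_*$, with $S\succ0$ and $O_*$ orthogonal. Since $(S-I)^2+(S^{-1}-I)^2\preceq(S-S^{-1})^2$,

$$\Psi(O_*)\le F_{O_*}(X_*,Y_*)\le f.$$

Let $O\in\{O_+,O_-\}$ have the determinant of $O_*$. Then $\Psi(O)\le f$. Set $V=OO_*^\top\in SO(r)$ and $\Theta=(V-I)(V-I)^\top\preceq4I$.

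**Exceptional covariance directions.** Let $\Pi_0$ project onto the eigenvectors of $G$ with eigenvalues outside $[1/4,4]$. Each such eigenvalue satisfies $1+g\le4(g-1-\log g)$, so

$$\operatorname{rank}\Pi_0+\operatorname{tr}(G\Pi_0)\le4\phi(G)\le2f.\tag{10}$$

**The rotation is small in expensive directions.** Write $a:G$ for the parallel sum, defined by $(a:G)[u]=\min_w\{a[u-w]+G[w]\}$. On all real matrices, $\Psi$ is a nonnegative quadratic function whose quadratic part is $O\mapsto\operatorname{tr}\big(O^\top(a:G+b:G)O\big)$. The parallelogram identity gives

$$\operatorname{tr}\big((a:G+b:G)\Theta\big)\le2\Psi(O)+2\Psi(O_*)\le4f.$$

The minimizer $w$ in the parallel sum is linear in $u$. The condition $\Pi_0w=0$ therefore defines a subspace of codimension at most $\operatorname{rank}\Pi_0$, on which $a:I\le4(a:G)$. So $a:I-4(a:G)$ has at most $\operatorname{rank}\Pi_0$ positive eigenvalues, each at most one. By (10),

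$$\operatorname{tr}\big((a:I)\Theta\big)\le16f+8f=24f.\tag{11}$$

Let $\Pi_A$ project onto the span of $\operatorname{ran}\Pi_0$ and the eigenvectors of $a$ with eigenvalue above one. Since $a:I=a(I+a)^{-1}$, the matrix $\Pi_A$ is bounded by $2(a:I)$ plus a projection of rank at most $\operatorname{rank}\Pi_0$. Thus $\operatorname{tr}(\Pi_A\Theta)\le56f$. Define $\Pi_B$ from $b$ in the same way; it satisfies the same bound.

**A corrected rotation.** Write $V=e^\Omega$ with $\Omega$ real, skew-symmetric, and $\|\Omega\|_2\le\pi$. Then $\Omega\Omega^\top\preceq(\pi^2/4)\Theta$. Define

$$\Omega'=(I-\Pi_A)\Omega(I-\Pi_B),\qquad V'=e^{\Omega'},\qquad X=V'X_*,\qquad Y=V'^{-\top}Y_*.$$

Then $YX^\top=I$, $\Pi_A(X-X_*)=0$, and $\|\Omega-\Omega'\|^2\le(\pi^2/4)\,112f$. Duhamel's formula gives

$$\|V'-V\|\le\frac{e^\pi-1}\pi\|\Omega-\Omega'\|\le120\sqrt f.$$

We also have $\|V'-I\|_2\le23$, $(V'-I)\Pi_0=0$, and

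$$\|(I-\Pi_0)(S-I)\|\le2\|G^{1/2}(S-I)\|\le2\sqrt f.$$

Therefore

$$\Xi:=(X-X_*)-(O-O_*)=\big[(V'-I)(S-I)+(V'-V)\big]O_*$$

satisfies $\|\Xi\|\le166\sqrt f$.

**Its cost.** The columns of $X-X_*$ lie in the spectral subspace where $a\le1$, and $a\le2(a:I)$ there. By (11),

$$\|xX-x_0\|\le\sqrt f+\sqrt2\big(\|\Xi\|+\sqrt{24f}\big)\le243\sqrt f.$$

Next, $X-O=X_*-O_*+\Xi$ and $\Pi_0\Xi=-\Pi_0(O-O_*)$. By (10),

$$\|G^{1/2}(X-O)\|\le\sqrt f+2\|\Xi\|+2\sqrt{2f}\le336\sqrt f.$$

Since $V'^{-\top}=\exp\big((I-\Pi_B)\Omega(I-\Pi_A)\big)$, the same estimates hold for $Y$, with $b$ and $S^{-1}$ in place of $a$ and $S$. Hence

$$F_O(X,Y)\le2(243^2+336^2)f\le C_0f.\qquad∎$$

### D.3 Proof of Theorem 6

Theorem 4 and Proposition 5 give $\mu\le C_0\inf F$, and $2\phi(G)\le\inf F$ by definition. Thus $\underline K\le K_*$ by (2).

Choose the anchor $O$ that attains $\mu$. Applied to (3), Theorem 4 produces $X,Y$ with $YX^\top=I$ and $F_O(X,Y)\le6\cdot10^4L^5\mu$. Set $\widehat R=Y$. The triangle inequality gives

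$$F(\widehat R)\le2\phi(G)+2F_O(X,Y)\le5\cdot10^{10}L^5\max\{2\phi(G),\ \mu/C_0\}.$$

The upper bound now follows from (2) and $\nu\ge0$. ∎
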